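\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Alt}{\mathfrak A}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title{When does the positive semidefinite Procrustes problem\\ have an analytic solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positive semidefinite Procrustes (PSDP) problem asks for a symmetric positive semidefinite matrix $A$ that makes $\|AX-B\|_F$ as small as possible. Gillis and Sharma reduced it to a subproblem of size $r=\rank(X)$ and left open whether this subproblem has an analytic solution. We answer this question for every $X$. First, we show that if $r\ge3$ and the nonzero singular values of $X$ are not all equal, then, for almost every $B$, either the solution of the subproblem is zero or positive definite, or it cannot be expressed by elementary functions and any finite number of eigenvalue decompositions of size $r$. Second, we estimate how large an eigenvalue problem an exact formula must contain. The size is exponential in $r$ as soon as one singular value differs from the others, and it is $2^{\Theta(r^2)}$ when they are distinct. For every such $X$, our bounds determine the exponent up to a factor $O(\log r)$.
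\end{abstract}

\section{Introduction}

For $X,B\in\R^{n,m}$, the positive semidefinite Procrustes (PSDP) problem is
\begin{equation}\label{P}
\inf_{A\in\mathcal S^n_\succeq}\|AX-B\|_F^2, \tag{$\mathcal P$}
\end{equation}
where $\mathcal S^n_\succeq$ is the cone of symmetric positive semidefinite matrices of size $n$. A typical use is to fit the compliance matrix of an elastic body to measured forces and displacements. The problem goes back to Allwright~\cite{All88}, and it is solved in practice by iterative methods~\cite{Woo96,AE97,GS18}.

Several related problems have analytic solutions. The orthogonal and the symmetric Procrustes problems are solved by one singular value decomposition~\cite{Hig88s}. When $X=I$, problem~\eqref{P} is solved by one eigenvalue decomposition~\cite{Hig88}. For general $X$, formulas are known under sign conditions on the data~\cite{Woo96,Lia99}. Gillis and Sharma~\cite{GS18}, extending~\cite{Lia99}, described the infimum and all minimizers of~\eqref{P} in terms of the solution $\hat A$ of a subproblem of size $r=\rank(X)$. They stated the analytic solution of this subproblem as an open problem. The semi-analytical methods for the non-symmetric variant also end with an iterative step~\cite{BGS22,GS25}.

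Galois theory was used by Bajaj~\cite{Baj88} to exclude formulas by radicals for optimization problems. For~\eqref{P}, excluding radicals says little, because an analytic solution is allowed to compute eigenvalues. One has to bound from below the degree of the largest equation solved along the way. This is essentially the Galois width of Duff~\cite{Duf25}, who points to weighted nearest-point problems as a class for which it remains to be determined.

The algebraic degrees of generic semidefinite programs~\cite{NRS10} and of generically weighted nearest-point problems~\cite{DHOST16} are known, but they do not settle our question, for two reasons. The weights in~\eqref{P} depend on only $r$ parameters and are far from generic. Moreover, a large degree is no obstruction: for $X=I$, a solution of rank $k$ has degree $\binom rk$, and yet one eigenvalue decomposition produces it.

\paragraph{Notation}
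We write $\mathcal S^r$ for the real symmetric matrices of size $r$, $\ip MN=\tr(M^TN)$, and $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. The alternating and symmetric groups are $\Alt_D$ and $\Sym_D$. A property holds for \emph{general} data if it holds outside a proper algebraic subset. The multiplicities of the nonzero singular values of $X$ are $r_1\ge\dots\ge r_p$, and
\[
t=r-r_1
\]
is the number of singular values that differ from the most frequent one.

Fix $X$. A \emph{formula of order $d$} is a finite sequence of meromorphic functions of $B$, defined on a ball, in which every term is one of the following: a complex constant; an entry of $B$; a sum, product or quotient of earlier terms; the exponential or a logarithm of an earlier term; or a root of a nonzero polynomial of degree at most $d$ whose coefficients are earlier terms. This allows radicals of any index, arbitrary preprocessing of $X$, and any number of nested eigenvalue, Schur, polar or singular value decompositions of matrices of size at most $d$.

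\subsection{Contributions and outline of the paper}

In Section~\ref{sec:prelim}, we attach a Galois group to each $X$ and each possible rank of $\hat A$. We also show how to compare optimization problems by passing to limits.

In Section~\ref{sec:main}, we present the main result, Theorem~\ref{thm:main}, and compute the Galois group in three special cases.
\begin{itemize}
\item For almost every $B$, problem~\eqref{P} is solved near $B$ by a formula of order $r$ in exactly four situations: $t=0$, $r\le2$, $\hat A=0$, and $\hat A\succ0$ (Corollary~\ref{cor:class}). This settles the open problem of~\cite{GS18} in the negative, for each individual $X$ with $r\ge3$ and $t\ge1$.
\item For each such $X$, the smallest order that suffices for almost all $B$ lies between $2^{\Omega(r+t^2)}$ and $r^{O(r+t^2)}$. It is $2^{\Theta(r^2)}$ when the singular values are distinct.
\item When $\hat A$ has rank one or corank one, or when $t=1$, we give the exact degree $\delta$ of $\hat A$ and show that its Galois group contains $\Alt_\delta$ (Theorems~\ref{thm:extreme} and~\ref{thm:one}). For example, ten distinct singular values already require a formula of order at least $29524$.
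\end{itemize}

In Section~\ref{sec:quad}, we prove the part of the lower bound that is quadratic in the exponent. The main step shows that a formula for a single matrix $X$ would constrain the Galois groups of a large class of semidefinite programs of size proportional to $t$. We then build a program in this class from a Schubert problem with many solutions.

\section{Preliminary results}\label{sec:prelim}

\subsection{The reduced problem and its Galois groups}

Let $X=U_1\Sigma_1V_1^T$ be a compact singular value decomposition, and set
\[
S=\Sigma_1^2=\diag(s_1,\dots,s_r),\qquad Q=U_1^T(BX^T+XB^T)U_1 .
\]
The linear map $B\mapsto Q$ is onto $\mathcal S^r$. By the reduction theorem of~\cite{GS18}, the infimum in~\eqref{P} is the sum of a quadratic polynomial in $B$ and
\begin{equation}\label{eq:red}
w_S(Q)=\min_{A\in\mathcal S^r_\succeq}\ \tr(ASA)-\ip QA .
\end{equation}
Problem~\eqref{eq:red} is strongly convex. Its minimizer $\hat A$ depends continuously on $(S,Q)$, and $\nabla w_S(Q)=-\hat A$. With $L(A)=SA+AS$, the minimizer is characterized by
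\begin{equation}\label{eq:kkt}
A\succeq0,\qquad Z\succeq0,\qquad AZ=0,\qquad L(A)-Z=Q .
\end{equation}
We call the solution $(A,Z)$ of~\eqref{eq:kkt} the \emph{optimal pair}. It satisfies $w_S(Q)=-\frac12\ip QA$. If $C=L^{-1}(Q)$, then~\eqref{eq:kkt} is also the optimality condition of the dual problem, and
\begin{equation}\label{eq:dual}
\min_{Z\succeq0}\ \frac12\sum_{i,j}\frac{Z_{ij}^2}{s_i+s_j}+\ip CZ=-w_S(Q)-\frac12\ip CQ .
\end{equation}

For $0\le k\le r$, let $\Omega_k(S)$ be the set of $Q$ whose optimal pair has $\rank A=k$ and $\rank Z=r-k$. Let $\mathcal N_k$ be the variety of pairs of complex symmetric matrices with $AZ=0$, $\rank A\le k$ and $\rank Z\le r-k$. We regard $Q=L(A)-Z$ and $w=-\frac12\ip QA$ as functions on $\mathcal N_k$.

\begin{lemma}\label{lem:variety}
The sets $\Omega_k(S)$ are open and nonempty, and their union has full measure. The variety $\mathcal N_k$ is irreducible, and the optimal pairs over any nonempty open subset of $\Omega_k(S)$ are Zariski dense in it. The field $\C(\mathcal N_k)$ is a finite extension of $\C(Q)$, generated by $w$.
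\end{lemma}

\begin{proof}
Given a subspace $\Pi\subseteq\C^r$ of dimension $k$, consider the pairs such that the range of $A$ lies in $\Pi$ and $Z\Pi=0$. They form a vector bundle over the Grassmannian, of total dimension $r(r+1)/2$, which maps birationally onto $\mathcal N_k$. Hence $\mathcal N_k$ is irreducible and has the dimension of $\mathcal S^r$.

The set $\Omega_k(S)$ is open because ranks are lower semicontinuous and $\rank A+\rank Z\le r$. Diagonal pairs show that it is nonempty. Pairs with $\rank A+\rank Z<r$ form a set of lower dimension, so their image is a null set. The density and finiteness statements follow by comparing dimensions. Finally, the partial derivatives of an algebraic function lie in the field that it generates, and $\nabla w=-A$.
\end{proof}

We denote by $\delta(S,k)$ the degree of this extension, and by $G(S,k)$ the Galois group of the minimal polynomial of $w$. Thus $\delta(S,k)$ is the number of points in a general fiber of $Q:\mathcal N_k\to\mathcal S^r\otimes\C$, and $G(S,k)$ is the monodromy group acting on these points~\cite{Har79}.

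We use twice the \emph{uniform position theorem}~\cite[Chapter III, \S1]{ACGH85}: the monodromy group of the hyperplane sections of an irreducible complex projective curve of degree $\delta$ is $\Sym_\delta$.

\subsection{Formulas and limits}

Let $D\ge5$. We call a finite group \emph{$D$-free} if no quotient of any of its subgroups is isomorphic to $\Alt_D$. Abelian groups and subgroups of $\Sym_{D-1}$ are $D$-free. Since $\Alt_D$ is simple, the property passes to subgroups, quotients and extensions. An element algebraic over a field is $D$-free if the Galois group of its minimal polynomial is.

The next lemma is a version of a classical argument of Liouville; see~\cite{Kho14}.

\begin{lemma}\label{lem:formula}
\begin{enumerate}
\item Let $F'/F$ be an extension in characteristic zero that is purely transcendental, or is finite with a normal closure whose group is $D$-free. If $\alpha$ is algebraic over $F$ and $D$-free over $F'$, then it is $D$-free over $F$.
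\item An algebraic function of $B$ given by a formula of order less than $D$ is $D$-free over $\C(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A purely transcendental extension changes neither the minimal polynomial nor its group. In the finite case, let $\tilde F$ be the normal closure. Then $\alpha$ is $D$-free over $\tilde F$, and so are all its conjugates over $F$, by normality. The field they generate over $\tilde F$ is Galois over $F$, and its group is an extension of two $D$-free groups. This proves the first part.

For the second part, adjoin the terms of the formula to $\C(B)$ one at a time. Every field $F$ in this tower is closed under partial derivatives. Suppose that the next term $f$ is algebraic of degree $q$ over $F$. If $f$ is a logarithm, then $\mathrm{Tr}(f)-qf$ has zero derivatives, so $f\in F$. If $f$ is an exponential, then $\mathrm{Norm}(f)/f^q$ has zero derivatives, so $f^q\in F$ and the extension is cyclic. In the other cases $q<D$. Hence the first part applies to every step of the tower.
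\end{proof}

We call a real function $f$ on a nonempty open set $\Omega\subseteq\R^N$ \emph{$D$-free} if $P(z,f(z))=0$ on $\Omega$ for some nonzero $P\in\C[z,x]$ whose Galois group over $\C(z)$ is $D$-free. By Lemma~\ref{lem:variety}, the group $G(S,k)$ is $D$-free if and only if $w_S$ is $D$-free on $\Omega_k(S)$. Rational functions are $D$-free, and so are sums and products of $D$-free functions.

\begin{lemma}\label{lem:limit}
\begin{enumerate}
\item Let $f(z,\epsilon)$ be $D$-free. Suppose that, for each $z$ in a nonempty open set, $f(z,\epsilon)$ is defined for all small $\epsilon>0$ and has a finite limit $f_0(z)$ as $\epsilon\to0^+$. Then $f_0$ is $D$-free.
\item Let $f$ be continuous and $D$-free on $\Omega$, and let $g$ be a rational map from a nonempty open set into $\Omega$. Then $f\circ g$ is $D$-free.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P(z,\epsilon,x)$ be a polynomial for $f$. We may assume that $\epsilon$ does not divide $P$. Then $P(z,0,x)$ is nonzero and vanishes at $x=f_0(z)$. Extend the place $\epsilon=0$ of $\C(z)(\epsilon)$ to the splitting field of $P$. By Gauss's lemma, every root of $P(z,0,x)$ is the residue of a root of $P$. The residue field is Galois over $\C(z)$, and its group is a quotient of the decomposition subgroup~\cite[Chapter I, \S7]{Ser79}. It is therefore $D$-free.

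For the second part, introduce new variables $y$. The substitution $g(z)+\epsilon y$ is dominant, so it keeps the polynomial of $f$ nonzero and replaces its group by a subgroup. Thus $f(g(z)+\epsilon y)$ is $D$-free. Apply the first part to $\epsilon$, and then to each coordinate of $y$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $S'$ be a principal submatrix of $S$ of size $r'$, and let $0\le k'\le k$ and $0\le r'-k'\le r-k$. If $G(S,k)$ is $D$-free, then so is $G(S',k')$.
\end{lemma}

\begin{proof}
Extend $Q'\in\Omega_{k'}(S')$ by a diagonal block with $k-k'$ entries equal to $1$ and the others equal to $-1$. Conditions~\eqref{eq:kkt} are solved block by block. Hence the extended matrix $Q$ lies in $\Omega_k(S)$, and $w_S(Q)-w_{S'}(Q')$ is constant. Apply Lemma~\ref{lem:limit}.
\end{proof}

\section{Analytic solutions for the PSDP problem}\label{sec:main}

The following is the main result of the paper.

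\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $X\in\R^{n,m}$ have $r\ge3$ and $t\ge1$. Let $0<k<r$ and $u=\min(k,r-k)$. Then there is an integer
\begin{equation}\label{eq:D}
D\ \ge\ \max\left\{\tfrac32r+1,\ \ 2^{\,c_0\left(u+\min(t,u)^2\right)}\right\}
\end{equation}
such that the following hold.
\begin{enumerate}
\item The group $G(S,k)$ is not $D$-free.
\item Among the matrices $B$ with $\rank\hat A=k$, those for which a given formula of order less than $D$ returns the infimum in~\eqref{P}, or returns $\hat A$, form a null set.
\item Conversely, for almost every $B$ with $\rank\hat A=k$, the matrix $\hat A$ is a rational function of $B$ and of one root of a polynomial over $\C(B)$ of degree
\begin{equation}\label{eq:upper}
\delta(S,k)\le\min\left\{2^{r(r+1)/2},\ r^{2r+t(t+1)/2}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

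Every rank $k$ occurs on an open set of matrices $B$. Since a countable union of null sets is null, the second statement also excludes procedures that choose among countably many formulas. We prove the theorem in Section~\ref{sec:proof}, after treating the special cases on which it rests.

\begin{corollary}\label{cor:class}
Let $X\ne0$. For almost every $B$, the infimum in~\eqref{P} is given near $B$ by a formula of order $r$ if and only if
\[
t=0,\qquad\text{or}\qquad r\le2,\qquad\text{or}\qquad \hat A=0,\qquad\text{or}\qquad \hat A\succ0 .
\]
If $r\ge3$ and $t\ge1$, the smallest order that suffices near almost every $B$ is at least $2^{c_0(r+t^2)/9}$ and at most the bound in~\eqref{eq:upper}. For distinct singular values, it is $2^{\Theta(r^2)}$.
\end{corollary}

\begin{proof}
If $t=0$, then $\hat A$ is the projection of $Q/(2s_1)$ onto $\mathcal S^r_\succeq$. On $\Omega_0(S)$ and $\Omega_r(S)$, we have $\hat A=0$ and $\hat A=L^{-1}(Q)$, respectively. The only other case with $r\le2$ is $r=2$, $t=k=1$. It has degree four by Theorem~\ref{thm:one} below, so it is solvable by radicals. Everything else follows from Theorem~\ref{thm:main}. For the lower bound, take $k=\lfloor r/2\rfloor$, so that $u\ge r/3$ and $\min(t,u)\ge t/3$.
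\end{proof}

\subsection{Solutions of rank one and corank one}

We follow the strategy of Harris~\cite{Har79}: prove double transitivity, and then find a short cycle.

\begin{theorem}\label{thm:extreme}
Let $r\ge3$ and $t\ge1$. Then
\[
\delta(S,1)=r+2\sum_{a<b}r_ar_b,\qquad
\delta(S,r-1)=\frac12\Big(\prod_{a=1}^p(2r_a+1)-1\Big).
\]
Both numbers are at least $3r-2$. For $k\in\{1,r-1\}$, the group $G(S,k)$ contains $\Alt_{\delta(S,k)}$.
\end{theorem}

\begin{proof}
If $k=1$, write $A=vv^T$ and set $C=-Q$ and $K_{ij}=s_i+s_j$. If $k=r-1$, write $Z=vv^T$ and set $C=L^{-1}(Q)$ and $K_{ij}=1/(s_i+s_j)$. In both cases, the points of a general fiber correspond to the pairs $\pm v$ of nonzero solutions of
\begin{equation}\label{eq:cubic}
Cv+F(v)=0,\qquad F_i(v)=v_i\,y_i(v),\qquad y_i(v)=\sum_jK_{ij}v_j^2 .
\end{equation}
The set of solutions $(v,C)$ with $v\ne0$ is an affine bundle over $\C^r\setminus\{0\}$, so it is smooth.

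\emph{Double transitivity.} Let $C$ be nonsingular, and let $v$ and $v'\ne\pm v$ be nonzero solutions. They are linearly independent, because $v'=\lambda v$ gives $(\lambda^3-\lambda)Cv=0$. Conversely, two independent vectors solve~\eqref{eq:cubic} for some symmetric $C$ if and only if
\[
h(v,v')=v'^TF(v)-v^TF(v')=0 .
\]
These matrices $C$ then form an affine space of constant dimension.

The $y_i$ are nondegenerate quadratic forms in at least three variables, hence irreducible. If $s_i\ne s_j$, then $K_{ii}K_{jj}\ne K_{ij}^2$, so $y_i$ and $y_j$ are not proportional. Thus the $F_i$ have no common factor, and $v'^TF(v)$ is irreducible. This is the part of lowest degree in $v'$ of the homogeneous polynomial $h$, so $h$ is irreducible too. Therefore the triples $(v,v',C)$ form an irreducible variety, which means that $G(S,k)$ is doubly transitive.

\emph{The degree.} Call a nonempty index set $I$ \emph{admissible} if the principal submatrix $K_{II}$ is nonsingular. This means that the $s_i$, $i\in I$, are distinct and, when $k=1$, that $|I|\le2$. Let $c\in\C^r$ have nonzero entries and satisfy the following conditions: $c_i\ne c_j$ whenever $i\ne j$ and $s_i=s_j$; and, when $k=1$, no three points $(s_i,c_i)$ with distinct $s_i$ are collinear. These conditions imply that
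\begin{equation}\label{eq:adm}
\text{a nonempty set $I$ is admissible whenever } -c_I=(K\rho)_I\text{ for some }\rho\in\C^r .
\end{equation}

We claim that the solutions of~\eqref{eq:cubic} stay bounded as $C\to\diag(c)$. Otherwise, along a sequence, $\|v\|\to\infty$ and $v/\|v\|$ tends to a vector $\bar v$ with nonempty support $I$. For $i\in I$, we have $y_i(v)=-(Cv)_i/v_i\to-c_i$. Since the vectors $(K\rho)_I$ form a closed subspace, $I$ is admissible by~\eqref{eq:adm}. On the other hand, $y_i(\bar v)=\lim y_i(v)/\|v\|^2=0$ for $i\in I$, so $K_{II}$ is singular. This contradiction proves the claim. Note also that $v=0$ is a simple solution.

For $C=\diag(c)$, a solution with nonempty support $I$ satisfies
\begin{equation}\label{eq:squares}
(v_i^2)_{i\in I}=-K_{II}^{-1}c_I,\qquad I\text{ admissible}.
\end{equation}
Its Jacobian is block diagonal, with the block $(2v_iK_{ij}v_j)_{i,j\in I}$ and the scalars $c_j+y_j(v)$, $j\notin I$. Here $y_j(v)$ depends only on $c_I$. Hence, for general $c$, each admissible set gives $2^{|I|}$ simple solutions. With the claim, this yields $\delta(S,k)=\sum_I2^{|I|-1}$, which is the stated formula in each case. The sets of size one and two already contribute at least $r+2(r-1)$.

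\emph{A $3$-cycle.} Number the indices so that $s_1\ne s_2$. Let $c$ move to a general point $c^*$ of the hyperplane $K_{11}c_2=K_{21}c_1$. The conditions imposed on $c$ hold at $c^*$. For admissible $I$, the matrix $K_{II}^{-1}$ has no zero entry: this is clear for $|I|\le2$, and follows from the Cauchy determinant otherwise. Hence the only entry in~\eqref{eq:squares} that vanishes at $c^*$ is $v_2^2$ for $I=\{1,2\}$.

So exactly three pairs $\pm v$ merge, namely the two with support $\{1,2\}$ and the one with support $\{1\}$. All other pairs stay distinct, and none escapes to infinity. The solution variety is smooth, hence locally irreducible, at the merged point. The local monodromy near $\diag(c^*)$ is therefore transitive on these three pairs and fixes the others. It contains a $3$-cycle. By Jordan's theorem, a doubly transitive group that contains a $3$-cycle contains the alternating group.
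\end{proof}

\begin{remark}
For distinct singular values, the two degrees are $r^2$ and $(3^r-1)/2$. For $r=3$, they are $9$ and $13$. With generic weights in place of $s_i+s_j$, both degrees would be $(3^r-1)/2$~\cite{DHOST16}.
\end{remark}

\subsection{One exceptional singular value}

We first rewrite~\eqref{eq:kkt}, for any $t$, by the usual passage from a Lyapunov equation to a Stein equation. Let $s$ be the diagonal entry of $S$ of multiplicity $r_1$. Define positive diagonal $\Delta$ and diagonal $\Gamma$ by
\[
\Delta_{ii}^2=\frac{\sqrt{2s}}{s_i+s},\qquad \Gamma_{ii}=\frac{s_i-s}{s_i+s}.
\]
Then $\Delta_{ii}^2\Delta_{jj}^2(s_i+s_j)=1-\Gamma_{ii}\Gamma_{jj}$ and $\rank\Gamma=t$. The substitution $\tilde A=\Delta^{-1}A\Delta^{-1}$, $\tilde Z=\Delta Z\Delta$ preserves $\mathcal N_k$. With $\tilde Q=\Delta Q\Delta$ and $W=\tilde A-\tilde Z$, the equation $L(A)-Z=Q$ becomes
\begin{equation}\label{eq:stein}
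W=\tilde Q+\Gamma\tilde A\Gamma .
\end{equation}
Since $\mathcal N_k$ is irreducible, $W$ has distinct nonzero eigenvalues at all points of a general fiber. For such $W$, the condition $(\tilde A,\tilde Z)\in\mathcal N_k$ says that $\tilde A$ is the sum of $k$ terms of the spectral decomposition of $W$.

\begin{theorem}\label{thm:one}
If $t=1$ and $0<k<r$, then
\[
\delta(S,k)=\binom rk+(2r-2)\binom{r-2}{k-1},\qquad G(S,k)=\Sym_{\delta(S,k)} .
\]
\end{theorem}

\begin{proof}
Let the exceptional index be $1$, and put $\theta=\Gamma_{11}^2\in(0,1)$. Fix a general complex symmetric matrix $M$, and let $\tilde Q=M+\alpha e_1e_1^T+\beta I$ with variables $\alpha,\beta$. By~\eqref{eq:stein}, $W=M+ye_1e_1^T+\beta I$ with $y=\alpha+\theta\tilde A_{11}$.

Let $\lambda_i(y)$ be the eigenvalues of $M+ye_1e_1^T$. The derivative $\lambda_i'$ is the $(1,1)$ entry of the corresponding spectral projector. Hence the points of the fiber are the pairs $(y,I)$, with $|I|=k$, such that
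\begin{equation}\label{eq:line}
\psi+\beta\chi+\alpha=0,\qquad\text{where}\quad \psi=\theta\sum_{i\in I}\lambda_i\lambda_i'-y,\quad \chi=\theta\sum_{i\in I}\lambda_i' .
\end{equation}
The $\lambda_i$ are the solutions of the secular equation
\[
y=\lambda-M_{11}-\sum_{j=2}^r\frac{b_j}{\lambda-d_j},
\]
where the $b_j$ and $d_j$ are general. Up to scaling, the right side is a general rational function of degree $r$ that fixes $\infty$. It has $2r-2$ simple critical points with distinct critical values, and its monodromy group is $\Sym_r$. The pairs $(y,I)$ therefore define a connected compact Riemann surface $\mathcal C$, on which $\psi$ and $\chi$ are meromorphic.

We list their poles. Over each critical value, there are $\binom{r-2}{k-1}$ points at which $I$ contains exactly one of the two colliding eigenvalues. There $\chi$ has a simple pole and $\psi$ has at most a simple pole. At all other points with finite $y$, the sums $\sum_I\lambda_i$ and $\sum_I\lambda_i^2$ are holomorphic in $y$, and so are $\psi$ and $\chi$. Over $y=\infty$, there are $\binom rk$ unramified points, with
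\[
\lambda_1=y+O(1),\qquad \lambda_j=d_j-b_j/y+O(y^{-2})\quad(j\ge2).
\]
If $1\in I$, then $\psi\sim(\theta-1)y$ and $\chi\to\theta$. If $1\notin I$, then $\psi\sim-y$ and $\psi^2\chi\to\theta\sum_{j\in I}b_j$. Counting the poles of $\psi+\beta\chi$ gives the formula for $\delta(S,k)$.

Consider a point over $\infty$ with $1\notin I$. The subset sums of the $b_j$ are distinct, so no other pole of $\psi$ has the same value of $\psi^2\chi$. Moreover, the pole of $\psi$ at this point is simple. Thus the corresponding place of $\C(\psi,\chi)$ has exactly one extension to $\C(\mathcal C)$, and it is unramified. The two fields are therefore equal.

It follows that $(\psi,\chi)$ maps $\mathcal C$ birationally onto a plane curve, and~\eqref{eq:line} describes a general line section of this curve. By the uniform position theorem, varying $\alpha$ and $\beta$ already produces the full symmetric group.
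\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\emph{Part 1.} If a group is not $D$-free, then it is not $D'$-free for $5\le D'\le D$. We obtain three values of $D$ and take the largest.

First, choose a principal submatrix $S'$ of size $r'=\max(k,r-k)+1\ge3$ that is not a multiple of the identity. Take $k'=r'-1$ if $k\ge r/2$, and $k'=1$ otherwise. Lemma~\ref{lem:sub} and Theorem~\ref{thm:extreme} give $D\ge3r'-2\ge\max(7,\frac32r+1)$.

Second, suppose that $t\le u/2$. Delete all but one of the $t$ exceptional entries of $S$, and take $k'=k$. Then $r'-k'\ge u/2$. Lemma~\ref{lem:sub} and Theorem~\ref{thm:one} give $D\ge\binom{r'}{k'}\ge2^{u/2}$.

Third, let $\mu=\lfloor\min(t,u/2)/5120\rfloor$. If $\mu\ge2$, Theorem~\ref{thm:quad} below gives $D\ge2^{\mu^2}$.

The first and third bounds show that $\log D$ is at least a constant multiple of $\min(t,u)^2$. When $t>u/2$, this quantity is at least $u/4$. When $t\le u/2$, the second bound applies. This proves~\eqref{eq:D}.

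\emph{Part 2.} A formula for $\hat A$ gives one for the infimum. On $\Omega_k(S)$, the function $w_S$ is a continuous root of its minimal polynomial, so it is analytic outside a proper algebraic subset. If a formula agrees with the infimum on a set of positive measure, then the two agree on a ball. By Lemma~\ref{lem:formula}, $w$ is then $D$-free over $\C(B)$. Since $\C(B)/\C(Q)$ is purely transcendental, $w$ is $D$-free over $\C(Q)$, contrary to Part~1.

\emph{Part 3.} By Lemma~\ref{lem:variety}, only~\eqref{eq:upper} remains. Every complex symmetric solution of $A(L(A)-Q)=0$ gives a point of some $\mathcal N_j$, so there are finitely many solutions for general $Q$. These equations are quadratic in $r(r+1)/2$ unknowns, and B\'ezout's inequality gives the first bound.

For the second bound, take as unknowns the $t(t+1)/2$ free entries of $Y=\Gamma\tilde A\Gamma$, numbers $\lambda_1,\dots,\lambda_r$, and the coefficients of a polynomial $g$ of degree less than $r$. With $W=\tilde Q+Y$, impose
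\[
\det(xI-W)\equiv\prod_i(x-\lambda_i),\qquad
g(\lambda_i)=\begin{cases}\lambda_i,&i\le k,\\ 0,&i>k,\end{cases}\qquad
Y=\Gamma g(W)\Gamma .
\]
This is a square system of $2r+t(t+1)/2$ equations of degree at most $r$. Its solutions with distinct nonzero $\lambda_i$ map finite-to-one onto the fiber, through $\tilde A=g(W)$. They are therefore isolated, and B\'ezout's inequality applies again. \qed

\section{A lower bound with a quadratic exponent}\label{sec:quad}

\begin{theorem}\label{thm:quad}
Let $u=\min(k,r-k)$, and let $\mu\ge2$ be an integer with $5120\mu\le\min(t,u/2)$. Then $G(S,k)$ is not $D$-free for $D=2^{\mu^2}$.
\end{theorem}

We pass from the given matrix $S$ to all smaller positive diagonal matrices, and from these to a class of semidefinite programs. We then exhibit a program in this class with a large Galois group. No attempt is made to optimize the constant.

\subsection{From one matrix $X$ to all matrices $X$}

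\begin{lemma}\label{lem:all}
Suppose that $G(S,k)$ is $D$-free and $1\le q\le\min(t,u/2)$. Then the function $(s',Q')\mapsto w_{\diag(s')}(Q')$ is $D$-free on $(0,\infty)^q\times\mathcal S^q$.
\end{lemma}

\begin{proof}
Since $q\le\min(t,r/2)$, we can choose $q$ disjoint pairs of indices $(i_a,j_a)$ with $s_{i_a}\ne s_{j_a}$. Let $\bar S$ be the principal submatrix on these $2q$ indices, and fix $0\le k'\le q$. Since $2q\le u$, the group $G(\bar S,k')$ is $D$-free by Lemma~\ref{lem:sub}.

For $\tau\in(0,1)^q$, let $E\in\R^{2q,q}$ have the orthonormal columns
\[
\frac{1-\tau_a^2}{1+\tau_a^2}\,e_{i_a}+\frac{2\tau_a}{1+\tau_a^2}\,e_{j_a},\qquad a=1,\dots,q .
\]
Then $S'=E^T\bar SE$ is diagonal, with entries
\[
s'_a=s_{i_a}+(s_{j_a}-s_{i_a})\frac{4\tau_a^2}{(1+\tau_a^2)^2}.
\]
Let $Q'\in\Omega_{k'}(S')$ have the optimal pair $(A',Z')$. Let $(A_\epsilon,Z_\epsilon)$ be the optimal pair for $\bar S$ and
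\[
Q_\epsilon=EQ'E^T-\epsilon^{-1}(I-EE^T).
\]
The last term adds to~\eqref{eq:red} a nonnegative penalty, which vanishes exactly when the range of $A$ lies in that of $E$. By strong convexity, $A_\epsilon\to EA'E^T$ and $w_{\bar S}(Q_\epsilon)\to w_{S'}(Q')$ as $\epsilon\to0^+$.

The matrix $Z_\epsilon-\epsilon^{-1}(I-EE^T)$ stays bounded, and $E^TZ_\epsilon E\to Z'$. Hence the block of $Z_\epsilon$ on the orthogonal complement of the range of $E$ is nonsingular for small $\epsilon$, and its Schur complement tends to $Z'$. It follows that $\rank A_\epsilon\ge k'$ and $\rank Z_\epsilon\ge2q-k'$, so $Q_\epsilon\in\Omega_{k'}(\bar S)$. By Lemma~\ref{lem:limit}, $w_{S'}(Q')$ is a $D$-free function of $(\tau,Q')$ on the open set where $Q'\in\Omega_{k'}(S')$.

The extension $\C(\tau)/\C(s')$ is abelian, with group generated by the maps $\tau_a\mapsto-\tau_a$ and $\tau_a\mapsto1/\tau_a$. By Lemma~\ref{lem:formula}, a local analytic branch of $w_{S'}(Q')$ is $D$-free over $\C(s',Q')$. Its minimal polynomial vanishes on a Zariski dense set of points $(s',A',Z')$ of the irreducible variety $\C^q\times\mathcal N_{k'}$, hence on all of it. So it vanishes at $w_{\diag(s')}(Q')$ for every positive $s'$ and every $Q'\in\Omega_{k'}(\diag(s'))$. The product of these polynomials over $k'$ vanishes on the graph over a dense set, and then on the whole graph by continuity.
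\end{proof}

\subsection{Semidefinite programs as limits of PSDP problems}

We are now free to separate the singular values as widely as we wish. Consider programs in matrix unknowns $T_1,\dots,T_\ell$ of the form
\begin{equation}\label{eq:prog}
\max\ \sum_{i=1}^\ell\ip{C_i}{T_i}\quad\text{subject to}\quad
\|T_i\|_2\le1,\quad \sum_{i=1}^\ell E_{ji}T_iF_{ji}=R_j\qquad(1\le i,j\le\ell),
\end{equation}
where all matrices have at most $b$ rows and $b$ columns.

\begin{lemma}\label{lem:prog}
Suppose that the conclusion of Lemma~\ref{lem:all} holds for all $q\le4\ell^2b$. Let the data of~\eqref{eq:prog} be polynomials in parameters $z$, and let~\eqref{eq:prog} be feasible for all $z$ in a nonempty open set. Then its optimal value is $D$-free on this set.
\end{lemma}

\begin{proof}
We have $\|T_i\|_2\le1$ if and only if $T_i=O_i\bar O_i^T$ for two matrices $O_i,\bar O_i$ with orthonormal rows. The number of columns is unrestricted, so we may require rows belonging to different indices $i$ to be orthogonal. Stack the following blocks into one matrix $V$:
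\begin{itemize}
\item each $O_i$ and each $\bar O_i$;
\item for $i<j$, the four blocks obtained by placing $O_i$ or $\bar O_i$ above $O_j$ or $\bar O_j$;
\item for each $j$, the block obtained by placing $\sum_iE_{ji}O_i$ above $\sum_iF_{ji}^T\bar O_i$.
\end{itemize}
The matrix $V$ has at most $2\ell b+4\ell(\ell-1)b+2\ell b=4\ell^2b$ rows. The definitions of the blocks of the last two kinds are linear relations $N^TV=0$, with $N$ polynomial in $z$. All the remaining requirements say that each block $V_a$ has a prescribed Gram matrix $M_a=V_aV_a^T$. This is the identity for the first two kinds, and
\[
\begin{bmatrix}\sum_iE_{ji}E_{ji}^T&R_j\\ R_j^T&\sum_iF_{ji}^TF_{ji}\end{bmatrix}
\]
for the third. In terms of $Z=VV^T$, the negative of the value of~\eqref{eq:prog} is therefore
\begin{equation}\label{eq:gram}
\min\left\{\ip CZ:\ Z\succeq0,\ \ Z_{aa}=M_a\text{ for all }a,\ \ \tr(N^TZN)=0\right\},
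\end{equation}
for a symmetric matrix $C$ that is polynomial in $z$.

In the dual problem~\eqref{eq:dual}, take $s_i=\epsilon^{4a}/2$ for all indices $i$ in the $a$th block. Replace $Z_{aa'}$ by $\epsilon^{a+a'}Z_{aa'}$, which is a congruence. The quadratic term becomes $\frac12\sum_{a,a'}\kappa_{aa'}\|Z_{aa'}\|_F^2$, where
\[
\kappa_{aa'}=\frac{2\epsilon^{2a+2a'}}{\epsilon^{4a}+\epsilon^{4a'}} .
\]
Here $\kappa_{aa}=1$, and $\kappa_{aa'}\to0$ as $\epsilon\to0$ for $a\ne a'$. The linear term in~\eqref{eq:dual} is arbitrary. By the hypothesis and Lemma~\ref{lem:limit}, the function
\[
\min_{Z\succeq0}\ \ip CZ+\frac1\zeta\tr(N^TZN)+\frac1{2\eta}\Big(\sum_a\|Z_{aa}-M_a\|_F^2+\sum_{a\ne a'}\kappa_{aa'}\|Z_{aa'}\|_F^2\Big)
\]
of $z$ and of $\epsilon,\eta,\zeta>0$ is $D$-free.

Let $\epsilon$, $\eta$ and $\zeta$ tend to zero, in this order. A positive semidefinite matrix is bounded in terms of its diagonal blocks, so minimizers stay bounded in each limit. The first limit removes the last sum. The other two are penalty limits for the feasible problem~\eqref{eq:gram}, and they give its value. Three applications of Lemma~\ref{lem:limit} complete the proof.
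\end{proof}

\subsection{A program with a large Galois group}

\begin{lemma}\label{lem:schubert}
For general $H_a\in\C^{2\mu,2\mu}$ and $F_a\in\C^{5\mu,2\mu}$, the conditions
\begin{equation}\label{eq:ranks}
\rank(H_a+YF_a)\le\mu,\qquad a=1,\dots,10,
\end{equation}
have a finite number $\nu\ge2^{\mu^2}$ of solutions $Y\in\C^{2\mu,5\mu}$. At each solution, all ten ranks equal $\mu$ and the ten conditions meet transversally.
\end{lemma}

\begin{proof}
Identify $Y$ with the row space of $[I\ \ Y]$ in the Grassmannian of $2\mu$-dimensional subspaces of $\C^{7\mu}$, which has dimension $10\mu^2$. Each condition says that this subspace meets a general subspace of dimension $5\mu$ in dimension at least $\mu$. It is the Schubert condition of the $\mu\times\mu$ square partition, of codimension $\mu^2$. By Kleiman's transversality theorem~\cite{Kle74}, the intersection is finite and transversal, lies in the affine chart, and avoids the loci of lower rank.

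Schubert classes multiply like Schur functions~\cite[Chapters 8 and 9]{Ful97}. Hence $\nu$ is the dimension of the space of $SL_{2\mu}$-invariants in $\mathcal V^{\otimes10}$, where $\mathcal V$ is the irreducible representation of the square partition. This representation is self-dual. Writing $\mathcal V^{\otimes5}=\bigoplus_\lambda\mathcal V_\lambda^{\oplus m_\lambda}$, with $|\lambda|=5\mu^2$, we get $\nu=\sum_\lambda m_\lambda^2$.

Weyl's dimension formula gives
\[
\dim\mathcal V=\prod_{i,j=1}^\mu\Big(1+\frac{\mu}{i+j-1}\Big)\ge2^{\mu^2},
\]
because $\log(1+\mu/x)$ is convex and the mean of $i+j-1$ is $\mu$. The Cauchy identity gives
\[
\sum_{|\lambda|=5\mu^2}(\dim\mathcal V_\lambda)^2=\dim\mathrm{Sym}^{5\mu^2}(\C^{2\mu}\otimes\C^{2\mu})=\binom{9\mu^2-1}{5\mu^2}\le2^{9\mu^2}.
\]
By the Cauchy--Schwarz inequality,
$2^{10\mu^2}\le\left(\sum_\lambda m_\lambda\dim\mathcal V_\lambda\right)^2\le\nu\,2^{9\mu^2}$.
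\end{proof}

A large number of solutions does not by itself give a large Galois group. We therefore let the solutions sweep out a curve, and cut this curve by a moving hyperplane.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Suppose that $G(S,k)$ is $D$-free for $D=2^{\mu^2}$.

\emph{The curve.} Fix general real matrices $F_a$. The pairs $(Y,H)$ that satisfy~\eqref{eq:ranks} are parametrized by $Y$ and ten matrices of rank at most $\mu$. They form an irreducible variety with Zariski dense real points, and its projection to $H=(H_a)$ is dominant of degree $\nu$. Choose a general real point $(Y^0,H^0)$ of this variety and a general real direction $H^1$. For $\xi=(Y,x)$, put
\[
R_a(\xi)=H_a^0+xH_a^1+YF_a,\qquad
\mathcal C=\{\xi:\ \rank R_a(\xi)\le\mu\text{ for all }a\}.
\]
By Bertini's theorem, the preimage of a general line under a dominant morphism from an irreducible variety to affine space is irreducible~\cite[Th\'eor\`eme 6.3]{Jou83}. Thus $\mathcal C$ is an irreducible curve. It meets the hyperplane $x=0$ in $\nu$ points, so $\deg\mathcal C\ge\nu\ge D$.

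Consider real hyperplanes $\ip e\xi=h$ close to the hyperplane $x=0$, which corresponds to $e^0=(0,1)$ and $h=0$. By transversality, each meets $\mathcal C$ in a real point $\xi(e,h)$ close to $\xi^0=(Y^0,0)$. By the uniform position theorem, the normal closure of the field generated by $\xi(e,h)$ over $\C(e,h)$ has group $\Sym_{\deg\mathcal C}$. Hence
\begin{equation}\label{eq:notfree}
\text{some coordinate of $\xi(e,h)$ is not $D$-free.}
\end{equation}

\emph{A convex problem solved by $\xi(e,h)$.} Let
\begin{equation}\label{eq:nuc}
\varphi(g,e,h)=\min\Big\{\sum_a\|R_a(\xi)\|_*-\ip g\xi:\ \ip e\xi=h\Big\}.
\end{equation}
With $g=(g_Y,g_x)$ and $e=(e_Y,e_x)$, its dual is to maximize $\sum_a\ip{T_a}{H_a^0}+\omega h$ over $\omega\in\R$ and matrices $T_a$ with $\|T_a\|_2\le1$, subject to
\begin{equation}\label{eq:balance}
\sum_aT_aF_a^T=g_Y+\omega e_Y,\qquad \sum_a\ip{T_a}{H_a^1}=g_x+\omega e_x .
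\end{equation}
At $\xi(e,h)$, each $R_a$ has rank $\mu$. Let $P_a$ be the partial isometry in its polar decomposition, and let $U_a$ and $V_a$ be orthonormal bases of its left and right kernels. These can be chosen continuously in $(e,h)$. Every matrix
\[
T_a=P_a+U_a\Lambda_aV_a^T,\qquad \Lambda_a\in\R^{\mu,\mu},\quad\|\Lambda_a\|_2\le1,
\]
satisfies $\|T_a\|_2\le1$ and $\ip{T_a}{R_a}=\|R_a\|_*$.

With this substitution, \eqref{eq:balance} is a square linear system in $(\Lambda_1,\dots,\Lambda_{10},\omega)$. It is nonsingular at $(e^0,0)$, because transversality means that $Y\mapsto(U_a^TYF_aV_a)_a$ is an isomorphism. Choose $g^0$ so that its solution at $(g^0,e^0,0)$ is zero. In a neighborhood of this point, the solution has $\|\Lambda_a\|_2<1$ and $|\omega|<1$. It is then dual feasible with zero duality gap. Therefore
\begin{equation}\label{eq:value}
\varphi(g,e,h)=\sum_a\|R_a(\xi(e,h))\|_*-\ip g{\xi(e,h)},
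\end{equation}
and adding the constraint $|\omega|\le1$ does not change the dual value.

\emph{The dual has the form~\eqref{eq:prog}.} Let $J$ be the nilpotent Jordan block of size $2\mu$. Only scalar matrices commute with both $J$ and $J^T$. So we can represent $\omega I$, with $|\omega|\le1$, by contractions $\Theta,\Theta'$ subject to
\[
\Theta=\Theta',\qquad J\Theta=\Theta'J,\qquad J^T\Theta=\Theta'J^T .
\]
The first equation of~\eqref{eq:balance} becomes $\sum_aT_aF_a^T-\Theta e_Y=g_Y$.

By taking adjoints, the same fact shows that the range of the map
\[
(\Xi_1,\Xi_2)\mapsto J\Xi_1-\Xi_1J+J^T\Xi_2-\Xi_2J^T
\]
is the space of matrices with zero trace. All unknowns and parameters are bounded. Hence, for a large fixed constant $\rho$, the second equation of~\eqref{eq:balance} holds if and only if there are contractions with $\Xi_1=\Xi_1'$, $\Xi_2=\Xi_2'$ and
\[
\sum_aT_a(H_a^1)^T-\frac{e_x}{2\mu}\Theta-\rho\left(J\Xi_1-\Xi_1'J+J^T\Xi_2-\Xi_2'J^T\right)=\frac{g_x}{2\mu}I .
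\]
We now have $16$ contractions and $7$ equations, and each unknown occurs at most once in each equation. This is an instance of~\eqref{eq:prog} with $\ell=16$ and $b=5\mu$, so that $4\ell^2b=5120\mu$.

By Lemmas~\ref{lem:all} and~\ref{lem:prog}, $\varphi$ is $D$-free. It is continuous by~\eqref{eq:value}, so it remains $D$-free when $g$ is fixed. Again by~\eqref{eq:value}, each coordinate of $\xi(e,h)$ is a constant multiple of $\varphi(g^1,e,h)-\varphi(g^0,e,h)$ for a suitable fixed $g^1$ near $g^0$. All these coordinates are thus $D$-free, which contradicts~\eqref{eq:notfree}.
\end{proof}

\section{Conclusion}

We have determined, for every $X$ and almost every $B$, whether the PSDP problem can be solved by elementary functions and matrix decompositions of size $\rank(X)$. This is possible only when the nonzero singular values of $X$ coincide, when $\rank(X)\le2$, or when the solution of the subproblem is zero or positive definite. In this sense, the semi-analytical approach of Gillis and Sharma cannot be completed to an analytical one. For distinct singular values, an exact formula must solve a polynomial equation of degree $2^{\Omega(r^2)}$, and one equation of degree $2^{O(r^2)}$ is enough.

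These results concern exact formulas and place no restriction on iterative methods. We have not determined the exact degree and group for $2\le k\le r-2$ and $t\ge2$, and for general $t$ a factor $\log r$ remains between the exponents of our two bounds.

\end{document}
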